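# A sharp Chebyshev bound for band-truncated block Cholesky factorizations of Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a five-point symmetric positive definite M-matrix. We study the incomplete block factorization $M_w$ in which the inverse of each pivot block is truncated to half-bandwidth $w\geqslant1$. If line Jacobi preconditioning in the transverse direction has condition number at most $\coth^2\frac12t$, we prove that $\kappa(M_w^{-1}A)\leqslant\coth^2\frac12(w+1)t$. No smoothness, ellipticity or decay is assumed. When the band is not full, this is the exact worst case over these matrices, and no block factorization with pivots of the same bandwidth has a smaller one. For uniformly elliptic problems the bound has the correct order in the mesh size and in $w$. For constant coefficients we also determine exactly when a variant of Chen and Yamamoto exists on all meshes.

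**Keywords:** PCG method, incomplete block Cholesky factorization, M-matrix, Chebyshev polynomial.

## 1. Introduction

In [6], Chen and Yamamoto applied the preconditioned conjugate gradient (PCG) method to the systems

$$(A+\phi(x_k))\,y=-F(x_k),\qquad k\geqslant0,$$

of a quasi-Newton iteration for $F(x)=Ax+g(x)=0$. Here

$$A=\begin{pmatrix}T_1&A_2&&\\A_2&T_2&\ddots&\\&\ddots&\ddots&A_m\\&&A_m&T_m\end{pmatrix}\tag{1.1}$$

is a Stieltjes matrix, that is, symmetric positive definite with nonpositive off-diagonal entries. The blocks have order $m$, the $T_i$ are tridiagonal and the $A_i$ are diagonal. We call the $j$th unknown of the $i$th block the node $(j,i)$, in column $j$ and line $i$.

Let $[X]_w$ be obtained from $X$ by deleting the entries $X_{jk}$ with $|j-k|>w$. For an integer $w\geqslant1$ put

$$\Delta_1=T_1,\qquad \Lambda_i=[\Delta_i^{-1}]_w,\qquad \Delta_{i+1}=T_{i+1}-A_{i+1}\Lambda_iA_{i+1},\tag{1.2}$$

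$$M_w=(\Delta+L_c)\Delta^{-1}(\Delta+L_c^t),\tag{1.3}$$

where $\Delta=\operatorname{diag}(\Delta_i)$ and $L_c$ is the strictly block lower triangular part of $A$. This construction is due to Concus, Golub and Meurant [8]; see also [1]. The preconditioner $H$ of [6] is built from the same pivots, with $w=1$.

In [6] the truncation is justified by the decay of the entries of $\Delta_i^{-1}$, and $H$ is ranked against the Jacobi and SSOR preconditioners by experiment. This suggests two questions. *How much does the retained band guarantee when nothing is known about decay? Could a different choice of entries in the same band guarantee more?*

Both have exact answers. Write $A=V-N$, where $V$ consists of the diagonal of $A$ and the couplings within each column. Thus $V$ is the line Jacobi preconditioner across the blocks of (1.1). Let $\kappa$ denote the ratio of the extreme eigenvalues. We shall prove, for $t>0$, that

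$$\kappa(V^{-1}A)\leqslant\coth^2\tfrac12t\quad\Longrightarrow\quad\kappa(M_w^{-1}A)\leqslant\coth^2\tfrac12(w+1)t.\tag{1.4}$$

The right-hand side is the bound achieved by $w+1$ steps of optimally tuned Chebyshev iteration with $V$, although (1.2) contains no spectral parameter. For $w\leqslant m-2$ we show that no rule for choosing a block factorization with pivots of half-bandwidth $w$ can improve (1.4) for all matrices (1.1).

Section 2 explains why we work with (1.3): for constant coefficients, $H$ exists on all meshes only up to the anisotropy ratio $\frac14(7+3\sqrt3)$. Section 3 derives (1.4) from a theorem valid for Stieltjes matrices on any mesh and in any ordering, proves its optimality, and compares it with earlier work. Section 4 treats uniformly elliptic problems.

## 2. Construction and existence of the preconditioners

Inequalities $X\geqslant Y$ are entrywise, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. We use the Perron–Frobenius theorem and the following facts [3].

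- If $X$ is a nonsingular M-matrix and $Y\geqslant X$ has nonpositive off-diagonal entries, then $Y$ is a nonsingular M-matrix and $0\leqslant Y^{-1}\leqslant X^{-1}$.
- Schur complements and Cholesky factors of a Stieltjes matrix are nonsingular M-matrices.

The first lemma is standard [1,8].

**Lemma 1.** *The $\Delta_i$ are Stieltjes matrices of half-bandwidth at most $w$, and $M_w=U^tU$ with $U$ a nonsingular upper triangular M-matrix. Moreover $R=M_w-A$ is block diagonal, with blocks*

$$R_1=0,\qquad R_{i+1}=A_{i+1}(\Delta_i^{-1}-\Lambda_i)A_{i+1}\geqslant0.\tag{2.1}$$

**Proof.** The exact pivots $\Sigma_1=T_1$, $\Sigma_{i+1}=T_{i+1}-A_{i+1}\Sigma_i^{-1}A_{i+1}$ are Stieltjes matrices. If $\Delta_i\geqslant\Sigma_i$ is a Stieltjes matrix, then $0\leqslant\Lambda_i\leqslant\Delta_i^{-1}\leqslant\Sigma_i^{-1}$, so that $\Sigma_{i+1}\leqslant\Delta_{i+1}\leqslant T_{i+1}$. The first assertion follows by induction. If $\Delta=PP^t$ is the Cholesky factorization, take $U=P^t+P^{-1}L_c^t$. Expanding (1.3) gives (2.1). □

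The matrix $H$ of [6] is obtained, for $w=1$, from factorizations $\Delta_i=P_iP_i^t$ and $\Lambda_i=Q_iQ_i^t$. Its lower triangular factor has diagonal blocks $P_i$ and subdiagonal blocks $A_{i+1}Q_i$. The real factor $Q_i$ exists only if $\Lambda_i\succeq0$, and truncation need not preserve this property.

**Theorem 2.** *Let $w=1$, $T_i=\operatorname{tridiag}(-p,2p+2q,-p)$ and $A_i=-qI$, with constants $p,q>0$. If*

$$p/q\leqslant\tfrac14(7+3\sqrt3)=3.049\ldots,$$

*then all $\Lambda_i$ are positive definite for every $m$. Otherwise, for every sufficiently large $m$, some $\Lambda_i$ with $i<m$ has a negative eigenvalue.*

**Proof.** We may take $q=1$. For $a>2b>0$, the doubly infinite matrix $\operatorname{tridiag}(-b,a,-b)$ has the inverse $(\tau\theta^{|j-k|})$, where

$$\theta+\theta^{-1}=\frac ab,\quad 0<\theta<1,\qquad \delta=a-2b=\frac{b(1-\theta)^2}{\theta},\qquad\tau=\frac{1-\theta}{(1+\theta)\delta}.$$

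On infinite lines, (1.2) becomes

$$(a_1,b_1)=(2p+2,\,p),\qquad(a_{i+1},b_{i+1})=(2p+2-\tau_i,\;p+\tau_i\theta_i).$$

Since $\tau(1+2\theta)\leqslant1/\delta$, induction gives $\delta_i\geqslant1$. By the Neumann series, $\tau$ and $\tau\theta$ decrease with $a$ and increase with $b$. Hence $a_i$ decreases, while $b_i$ and $\theta_i$ increase. Their limits $a,b,\theta$ satisfy $\delta=2-\tau(1+2\theta)$, $\delta\geqslant1$ and $p=b-\tau\theta$. Therefore

$$\delta=1+\theta\sqrt{\frac2{1+\theta}},\qquad p=\theta\left[\frac{\delta}{(1-\theta)^2}-\frac{1-\theta}{(1+\theta)\delta}\right].$$

Here $\delta$ and the bracket are positive increasing functions of $\theta$. At $\theta=\frac12$ we obtain $\delta=1+1/\sqrt3$ and $p=\frac14(7+3\sqrt3)$. Thus the stated condition is equivalent to $\theta\leqslant\frac12$.

For finite $m$, induction gives $\Delta_i\geqslant\operatorname{tridiag}(-b_i,a_i,-b_i)$, because the inverse of a finite section is entrywise at most the infinite inverse.

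Suppose that $\theta\leqslant\frac12$. The diagonal entries of $\Delta_i$ are then at least $\frac52b$, and the other entries have modulus at most $b$. By induction, all pivots in Gaussian elimination from either end exceed $2b$. The ratio $(\Delta_i^{-1})_{j\pm1,j}/(\Delta_i^{-1})_{jj}$ is the modulus of an off-diagonal entry divided by such a pivot, so it is less than $\frac12$. Hence $\Lambda_i$ is strictly diagonally dominant and positive definite.

Suppose that $\theta>\frac12$. Fix $i$ and $k$ with $2\theta_i\cos(\pi/(k+1))>1$. Every pivot block has the form $(2p+2)I-E$, where $E\geqslant0$ is tridiagonal with row sums at most $2p+1$. Its Neumann series therefore converges uniformly in $m$. By induction on the line number, the central $k\times k$ submatrix of $\Lambda_i$ tends to $\tau_i\operatorname{tridiag}(\theta_i,1,\theta_i)$ as $m\to\infty$. This limit has a negative eigenvalue. □

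The example computed in [6] has $p=q$ and lies below the threshold. Our upper bounds concern $M_w$, which always exists. The lower bound in Theorem 5(i) covers $H$ as well.

## 3. Estimates of the spectral condition number

We first consider a Stieltjes matrix $A=(a_{uv})$ of arbitrary structure. Assign to the indices points $\xi_u\in\mathbb R^d$, not necessarily distinct, such that

$$|\xi_u-\xi_v|\leqslant1\quad\text{whenever }a_{uv}\neq0,$$

where $|\cdot|$ is the Euclidean norm. Let $V$ retain the entries of $A$ with $\xi_u=\xi_v$, and put $N=V-A$. Then $V$ is a Stieltjes matrix and $N\geqslant0$. We denote the spectral radius by $\rho$.

**Theorem 3.** *Let $t,r>0$ and $\rho(V^{-1}N)\leqslant1/\cosh t$. Let $M=U^tU$, where $U$ is a nonsingular upper triangular M-matrix. Suppose that $R=M-A\geqslant0$ and that $R_{uv}=0$ whenever $|\xi_u-\xi_v|<r$. Then*

$$\rho(I-M^{-1}A)\leqslant\frac1{\cosh rt},\qquad\kappa(M^{-1}A)\leqslant\coth^2\tfrac12rt.\tag{3.1}$$

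**Proof.** For $a\in\mathbb R^d$ put $s(a)=(\sinh|a|)\,a/|a|$, with $s(0)=0$. We first show that

$$\cosh|a|\cosh|b|-\cosh|a-b|\geqslant s(a)\cdot s(b).\tag{3.2}$$

This is clear if $a=0$ or $b=0$. Otherwise let $\gamma$ be the cosine of the angle between $a$ and $b$, so that

$$|a-b|^2=\tfrac12(1+\gamma)(|a|-|b|)^2+\tfrac12(1-\gamma)(|a|+|b|)^2.$$

The function $\cosh\sqrt x$ is convex for $x\geqslant0$, since its power series has positive coefficients. Hence

$$\cosh|a-b|\leqslant\cosh|a|\cosh|b|-\gamma\sinh|a|\sinh|b|,$$

which is (3.2).

Let $K_{uv}=\cosh(t|\xi_u-\xi_v|)$, and denote the entrywise product by $\circ$. We have $A\circ K=V-N\circ K$ and $0\leqslant N\circ K\leqslant(\cosh t)N$. Thus $\rho(V^{-1}(N\circ K))\leqslant1$, and

$$A\circ K\succeq0.\tag{3.3}$$

Next put $\hat U=U\circ K$ and $\hat M=\hat U^t\hat U$. The triangular matrix $\hat U$ has the same diagonal as $U$, and $\hat U\leqslant U$. Consequently $\hat U^{-1}\geqslant U^{-1}\geqslant0$ and

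$$\hat M^{-1}\geqslant M^{-1}\geqslant0.\tag{3.4}$$

For a vector $x\geqslant0$, put $z_{ku}=U_{ku}x_u$. Then

$$(\hat Mx,x)-((M\circ K)x,x)=\sum_k\sum_{u,v}z_{ku}z_{kv}\,(K_{ku}K_{kv}-K_{uv}).$$

The terms with $u=k$ or $v=k$ vanish. In all other terms $z_{ku}z_{kv}\geqslant0$. Applying (3.2) with $a=t(\xi_u-\xi_k)$ and $b=t(\xi_v-\xi_k)$, we obtain

$$(\hat Mx,x)-((M\circ K)x,x)\geqslant\sum_k\Big|\sum_{u\neq k}z_{ku}\,s\big(t(\xi_u-\xi_k)\big)\Big|^2\geqslant0.\tag{3.5}$$

Now let $\nu$ be the spectral radius of the nonnegative matrix $\hat M^{-1}(R\circ K)$, and let $x\geqslant0$ be a corresponding eigenvector. By (3.3) and (3.5),

$$\nu(\hat Mx,x)=((R\circ K)x,x)\leqslant((M\circ K)x,x)\leqslant(\hat Mx,x).$$

Hence $\nu\leqslant1$. The hypothesis on $R$ gives $R\circ K\geqslant(\cosh rt)R$, so (3.4) yields

$$0\leqslant(\cosh rt)\,M^{-1}R\leqslant\hat M^{-1}(R\circ K).$$

Since $M^{-1}R=I-M^{-1}A$, this proves the first inequality in (3.1). The second follows from $(\cosh rt+1)/(\cosh rt-1)=\coth^2\frac12rt$. □

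We return to (1.1) and take $\xi_{(j,i)}=j$, which gives the splitting of Section 1. Let $S$ be the diagonal matrix with entry $(-1)^j$ at $(j,i)$. Since $SVS=V$ and $SNS=-N$, the spectrum of $V^{-1}N$ is symmetric about zero. Thus, for $t>0$,

$$\kappa(V^{-1}A)\leqslant\coth^2\tfrac12t\iff\rho(V^{-1}N)\leqslant\frac1{\cosh t}\iff V-(\cosh t)N\succeq0.\tag{3.6}$$

Let $\mathcal A_m(t)$ be the set of Stieltjes matrices (1.1) satisfying (3.6). Every Stieltjes matrix (1.1) belongs to it for some $t>0$. From now on, $r=w+1$.

**Corollary 4.** *If $A\in\mathcal A_m(t)$, then $\kappa(M_w^{-1}A)\leqslant\coth^2\frac12rt$. In exact arithmetic, the errors $e_l$ of the PCG method for $A$ with preconditioner $M_w$ satisfy*

$$\|e_l\|_A\leqslant\frac{\|e_0\|_A}{\cosh lrt}.\tag{3.7}$$

*Furthermore, with $D=\operatorname{diag}(a_{uu})$, every Stieltjes matrix (1.1) satisfies*

$$\kappa(M_w^{-1}A)-1\leqslant\frac{\kappa(V^{-1}A)-1}{(w+1)^2}\leqslant\frac{\kappa(D^{-1}A)-1}{(w+1)^2}.\tag{3.8}$$

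**Proof.** By Lemma 1, Theorem 3 applies with $r=w+1$. The spectrum of $M_w^{-1}A$ lies in $[1-\mu,1+\mu]$, where $\mu=1/\cosh rt$. The usual PCG bound [2] is $1/C_l(1/\mu)$, with $C_l$ the Chebyshev polynomial of degree $l$. This is (3.7).

The first inequality in (3.8) follows from $\coth^2x-1=\sinh^{-2}x$ and $\sinh rx\geqslant r\sinh x$. For the second, $SAS=V+N$ and $SDS=D$ give

$$\kappa(V^{-1}A)=\max_{x\neq0}\frac{(ASx,Sx)}{(Ax,x)}\leqslant\kappa(D^{-1}A).\qquad\square$$

To state optimality, let $\mathcal M_w$ be the set of all matrices

$$(X+Y)X^{-1}(X+Y^t),$$

where $X=\operatorname{diag}(X_i)$ has symmetric positive definite blocks of half-bandwidth at most $w$, and $Y$ is any strictly block lower triangular matrix. This set contains $M_w$ and its positive definite modified and relaxed versions. It also contains the point and block Jacobi and SSOR preconditioners of [6], and $H$ when it exists.

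**Theorem 5.** *Let $t>0$ and $w\geqslant1$.*

(i) *For every $m\geqslant w+2$,*

$$\sup_{A\in\mathcal A_m(t)}\ \inf_{M\in\mathcal M_w}\kappa(M^{-1}A)=\sup_{A\in\mathcal A_m(t)}\kappa(M_w^{-1}A)=\coth^2\tfrac12(w+1)t.$$

*The same holds if $A$ is required to be strictly diagonally dominant, with all five-point couplings nonzero.*

(ii) *For every $l\geqslant1$ and all sufficiently large $m$, the supremum of $\|e_l\|_A/\|e_0\|_A$ in (3.7), over $A\in\mathcal A_m(t)$ and $e_0\neq0$, equals $1/\cosh l(w+1)t$.*

**Proof.** (i) By Corollary 4, only the lower bound remains. Let $M\in\mathcal M_w$ and $\lambda M\preceq A\preceq\lambda'M$ with $\lambda>0$. Minimizing the quadratic forms over the first $m-1$ block components gives $\lambda X_m\preceq\Sigma_m\preceq\lambda'X_m$.

Let $z^\pm\in\mathbb R^m$ have first component $1$, component $\pm1$ in position $r+1$, and zeros elsewhere. Since $(X_m)_{1,r+1}=0$, the quadratic form of $X_m$ takes the same value at $z^+$ and $z^-$. Hence

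$$\kappa(M^{-1}A)\geqslant\frac{(\Sigma_mz^-,z^-)}{(\Sigma_mz^+,z^+)}\qquad\text{for all }M\in\mathcal M_w.\tag{3.9}$$

We now construct $A$. Denote by $y_0,\dots,y_r$ the unknowns at $(1,m-1),\dots,(r+1,m-1)$. Denote by $z_0,z_r$ those at $(1,m)$ and $(r+1,m)$, and by $x'$ the vector of all other unknowns. For $\beta>0$ define

$$(Ax,x)=E(y)+\beta(y_0-z_0)^2+\beta(y_r-z_r)^2+|x'|^2,\tag{3.10}$$

$$E(y)=\sum_{j=1}^r\big[(y_{j-1}^2+y_j^2)\cosh t-2y_{j-1}y_j\big].$$

This is a Stieltjes matrix of the form (1.1). The quadratic form of $V-(\cosh t)N$ is obtained from (3.10) by replacing $E(y)$ with $(\cosh t)\sum(y_j-y_{j-1})^2$. Thus $A\in\mathcal A_m(t)$.

As $\beta\to\infty$, $(\Sigma_mz^\pm,z^\pm)$ tends to the minimum $E^\pm$ of $E(y)$ subject to $y_0=1$, $y_r=\pm1$. The minimizers satisfy $y_{j-1}+y_{j+1}=2y_j\cosh t$, so they are

$$y_j^+=\frac{\cosh(\frac12r-j)t}{\cosh\frac12rt},\qquad y_j^-=\frac{\sinh(\frac12r-j)t}{\sinh\frac12rt}.$$

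Summation by parts gives $E^\pm=2(\cosh t-y_1^\pm)$, that is,

$$E^+=2\sinh t\,\tanh\tfrac12rt,\qquad E^-=2\sinh t\,\coth\tfrac12rt.$$

The right-hand side of (3.9) therefore tends to $\coth^2\frac12rt$.

For the last assertion of (i), let $A_0$ be the five-point matrix with all couplings $-1$ and diagonal $2+2\cosh t$. By (3.6), $A+\epsilon A_0\in\mathcal A_m(t)$ for $\epsilon>0$. This matrix is strictly diagonally dominant and has no zero coupling. The quotient in (3.9) is continuous as $\epsilon\to0$.

(ii) Use (3.10) with a parameter $t'\geqslant t$. By Theorem 3 and the proof of (i), the extreme eigenvalues of $M_w^{-1}A$ tend to $1\pm1/\cosh rt'$ as $\beta\to\infty$.

Place several such configurations on disjoint pairs of lines. Both $A$ and $M_w$ are then direct sums, and $A\in\mathcal A_m(t)$. Also $1$ is an eigenvalue, because $R_1=0$. We can thus obtain eigenvalues arbitrarily close to all the points

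$$1+\mu\cos(j\pi/l),\qquad j=0,\dots,l,\qquad\mu=1/\cosh rt.$$

By a theorem of Greenbaum [11], the largest value of $\|e_l\|_A/\|e_0\|_A$ equals $\min_f\max_\lambda|f(\lambda)|$. Here $\lambda$ ranges over the spectrum of $M_w^{-1}A$, and $f$ over the polynomials of degree at most $l$ with $f(0)=1$. On $l+1$ distinct positive points this minimax value depends continuously on the points. On the points above it equals $1/C_l(1/\mu)$, by the alternation of $C_l$. □

For $w\geqslant m-1$ nothing is truncated and $M_w=A$, so the restriction on $m$ in (i) is necessary.

**Remark 6.** Theorem 3 also covers point factorizations. Meijerink and van der Vorst [15] proved that, for any symmetric pattern containing the diagonal, the incomplete Cholesky factor of a Stieltjes matrix is a nonsingular M-matrix, and that $R\geqslant0$ vanishes on the pattern. Hence (3.1) holds whenever the pattern contains all pairs at distance less than $r$, in any dimension and for any ordering.

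Equality is attained for every integer $r\geqslant2$. Take the matrix of $E(y)$ with $\xi_j=j$, eliminate $y_1,\dots,y_{r-1}$ first, and drop the entry joining $y_0$ and $y_r$. The argument for (3.9) gives $\kappa\geqslant E^-/E^+$.

**Remark 7.** The closest earlier results known to us are of three kinds.

1. The M-matrix theory [1,2,8,15] gives existence, $\rho(M^{-1}R)<1$ and comparisons between splittings. We know of no earlier bound with the factor $(w+1)^2$ of (3.8) for all Stieltjes matrices (1.1), nor of an exact worst-case value.
2. Decay estimates [6,8,10] bound the discarded entries, and normwise perturbation estimates for level-based factorizations are given in [16]. For a pivot of half-bandwidth $w$, the estimate of [10] decreases by a fixed factor every $w$ diagonals. At the place of truncation it therefore does not improve with $w$.
3. Fourier analysis treats constant coefficients [5], and modified block factorizations attain $\kappa=O(h^{-1})$ on meshes of size $h$ for large classes of elliptic problems [13,14]. For those problems and fixed $w$, the modified methods are asymptotically better than $M_w$. Theorem 5 shows that they have no advantage in the worst case over $\mathcal A_m(t)$.

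The value in (1.4) is familiar from polynomial preconditioning [12]. Exponential weights of the kind used in (3.3) go back to Combes and Thomas [7], and Carne [4] related Chebyshev polynomials to distance for reversible Markov chains. Inequality (3.2) is the classical comparison of the Euclidean and hyperbolic laws of cosines. The step particular to our proof is to put the weights on the triangular factor, where (3.4) and (3.5) hold together.

## 4. The elliptic example

Consider the operator $-(pu_x)_x-(qu_y)_y$ on the unit square with Dirichlet conditions, where $0<p_*\leqslant p\leqslant p^*$ and $0<q_*\leqslant q\leqslant q^*$. With $h=1/(m+1)$, the five-point matrix is given by

$$(Ax,x)=\sum_{\text{edges }uv}c_{uv}(x_u-x_v)^2.$$

Here $x=0$ on the boundary, and $c_{uv}$ is a value of $p$ on horizontal edges and of $q$ on vertical edges. As in [6], the smallest eigenvalue of $A$ is at least

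$$\lambda_*=4(p_*+q_*)\sin^2\tfrac12\pi h.$$

The extremal matrices (3.10) are far from uniformly elliptic. Nevertheless, (1.4) has the correct order for every problem of the present class.

We use the discrete Harnack inequality [9]. For edge weights in $[1,\Gamma]$ on the square grid, a nonnegative solution of the homogeneous difference equation in a ball of radius $2k$ satisfies $\max\leqslant C(\Gamma)\min$ on the concentric ball of radius $k$.

**Theorem 8.** *There is $c>0$, depending only on $\Gamma=\max(p^*,q^*)/\min(p_*,q_*)$, such that for $1\leqslant w\leqslant m-1$,*

$$\frac{c}{(w+1)^2h^2}\leqslant\kappa(M_w^{-1}A)\leqslant1+\frac{p^*}{(p_*+q_*)(w+1)^2\sin^2\frac12\pi h}.\tag{4.1}$$

*If $B=A+\phi$, with $\phi$ symmetric and $\|\phi\|_2\leqslant\eta\lambda_*$ for some $\eta<1$, then $\kappa(M_w^{-1}B)$ differs from $\kappa(M_w^{-1}A)$ by a factor of at most $(1+\eta)/(1-\eta)$.*

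**Proof.** The last assertion follows from $(1-\eta)A\preceq B\preceq(1+\eta)A$. Since $\|N\|_2\leqslant2p^*$, condition (3.6) holds with $\sinh^2\frac12t=\lambda_*/(4p^*)$. The upper bound now follows from (3.8).

For the lower bound, scale the weights into $[1,\Gamma]$. Below, $c$ and $C$ denote positive constants depending only on $\Gamma$. We claim that every square $Q$ of $3r\times3r$ nodes satisfies

$$\sum_{u,v\in Q}R_{uv}\geqslant c.\tag{4.2}$$

Use local coordinates $1\leqslant j,i\leqslant3r$ in $Q$. Removing the nodes with $r<j\leqslant2r$ and $i>r$ leaves a U-shaped set $\Omega$. Let $A'$ be obtained from $A$ by deleting every off-diagonal entry that involves a node outside $\Omega$, and use primes for its factorization. Induction in (1.2) gives $\Delta_i'\geqslant\Delta_i$, so that $0\leqslant R'\leqslant R$ by (2.1).

The two arms of $\Omega$ are more than $w$ columns apart, so $\Delta_i'$ does not couple them for $i>r$. Each arm has only $w+1$ columns, so nothing is truncated from $(\Delta_i')^{-1}$ on these lines. Hence $R'$ is supported on $\Omega_0\times\Omega_0$, where $\Omega_0=\Omega\cap\{i\leqslant r+1\}$.

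The trailing submatrix of $U'$ on the lines $i>r$ does not couple the arms either. Therefore $(M'^{-1})_{ab}=0$ for the nodes

$$a=(\lceil r/2\rceil,\,2r),\qquad b=(2r+\lceil r/2\rceil,\,2r).$$

Put $G=A'^{-1}$ and $\gamma=G_{ab}$. Then $\gamma>0$, since $\Omega$ is connected. The identity $G=M'^{-1}+M'^{-1}R'G$ gives $M'^{-1}\leqslant G$ and

$$\gamma\leqslant(GR'G)_{ab}\leqslant g_ag_b\sum_{u,v\in Q}R_{uv},$$

where $g_a=\max_{u\in\Omega_0}G_{au}$ and $g_b=\max_{u\in\Omega_0}G_{bu}$. Thus (4.2) will follow from

$$g_a,\ g_b\leqslant C\gamma,\qquad\gamma\leqslant C.\tag{4.3}$$

Suppose first that $r\leqslant100$. Then $\Omega$ has bounded size, which gives $\gamma\leqslant C$. Moreover $G_{au}\geqslant G_{av}/(4\Gamma)$ for neighbours $u,v\in\Omega$, and likewise for $b$. This proves (4.3) in this case.

For $r>100$, let $Z$ be the boundary of the square with centre $a$ and half-side $\lfloor r/4\rfloor$. Each node of $Z$ can be joined to $b$ by a path that runs along $Z$ and then along the middle of $\Omega$. This path has length at most $10r$ and stays at distance at least $r/5$ from $a$ and from the complement of $\Omega$. A bounded number of applications of the Harnack inequality, with $k=\lfloor r/20\rfloor$, gives

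$$c\gamma\leqslant G_{au}\leqslant C\gamma,\qquad u\in Z.$$

The set $\Omega_0$ lies outside this square, so the maximum principle yields $g_a\leqslant C\gamma$. The same argument applies to $g_b$.

To bound $\gamma$, let $\sigma=\min_{u\in Z}G_{au}$ and $y_u=\min(G_{au},\sigma)$. Comparing edge by edge, we obtain

$$(A'y,y)\leqslant(A'G_{\cdot a},y)=y_a\leqslant\sigma.$$

At least $r/4$ lines meet $Z$, and on each of them $y$ rises from $0$ to $\sigma$ within $r$ edges. Hence $(A'y,y)\geqslant\sigma^2/4$, so $\sigma\leqslant4$ and $\gamma\leqslant C$. This proves (4.3) and (4.2).

Finally, let $x_u=\min(1,4d_u)$, where $d_u$ is the distance of the node $u$ from the boundary of the unit square. Then $(Ax,x)\leqslant32\Gamma$. If $6rh\leqslant1$, the set where $x=1$ contains at least $(12rh)^{-2}$ disjoint squares $Q$. Since $R\geqslant0$, (4.2) gives

$$\frac{(M_wx,x)}{(Ax,x)}\geqslant\frac{c}{r^2h^2}.$$

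As $1$ is an eigenvalue of $M_w^{-1}A$, the lower bound follows. If $6rh>1$, it follows from $\kappa\geqslant1$. □

**Remark 9.** For the largest problem in [6], $p=q=1$ and $m=63$, so that $\kappa(D^{-1}A)=\cot^2\frac12\pi h\approx1659$. Evaluating (4.1) gives $\kappa(M_w^{-1}A)<209$, $53$ and $14$ for $w=1$, $3$ and $7$, respectively.

With $n=m^2$, one solve with $M_w$ takes $O(wn)$ operations. For fixed $\Gamma$ and $\eta$, (4.1) guarantees an error reduction by $\epsilon\leqslant\frac12$ in $O((m/w)\log(1/\epsilon))$ PCG steps. Apart from the factorization, which is computed once for all quasi-Newton steps, the guaranteed work per linear system is thus $O(n^{3/2}\log(1/\epsilon))$ for every $1\leqslant w\leqslant m-1$.
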